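\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\br}{\boldsymbol r}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\newcommand{\Err}{\mathrm{Err}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{Error bounds for finite horizon dynamic programming in terms of the Lipschitz constant of the computed controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the error of the semi-Lagrangian method for finite horizon control problems, with time step $h$ and mesh size $k$, depends on the spatial Lipschitz constant $L_u$ of the computed controls, taken over all time levels. De Frutos and Novo stated an $O(h+k)$ bound with a constant linear in $L_u$. We show that this fails, even for data with Lipschitz first derivatives. For such data and any shape-regular triangulation we prove the maximum norm bound $C(h+ke^{CL_u})$. If the computed controls stay at a fixed distance from the boundary of the control set, the exponential can be replaced by $(1+L_u)^3$ on the whole space, by $(1+L_u)^2$ in one space dimension, and by $\log(2+L_u)$ for fully actuated systems. One-dimensional examples show that exponential, quadratic and logarithmic growth all occur in the corresponding classes of problems. Whether the cubic bound is optimal in higher dimensions is left open.
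\end{abstract}

\section{Introduction}

A dynamic programming code returns an approximate value function and, at each node and time level, a minimizing control. It is easy to check how fast these controls vary from node to node. In this paper we ask what such a check says about the error in the value function.

The question comes from de Frutos and Novo \cite{FN}, who introduce the discrete Lipschitz constant $L_u$ of the computed controls in their analysis of the semi-Lagrangian method. For Lipschitz data, \cite[Theorem 3]{FN} states the bound $C_1h+C_2k$ with $C_2$ linear in $L_u$, and \cite[Remark 1]{FN} deduces order $1-\alpha$ in space when $L_u\sim k^{-\alpha}$. These statements do not hold. We give a fixed problem with $C^{1,1}$ data for which, with $h=k/10$, we have $L_u=O(\log^2(1/k))$ and the error is at least $c\sqrt k$.

Nevertheless, $L_u$ does control the error. Let $\eps=\min\{k,k^2/h\}$ and let $L_u$ be taken over all time levels. For $C^{1,1}$ data and shape-regular triangulations we prove
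$$
|v(x,t_n)-v_{h,k}^n(x)|\le C\bigl(h+\min\{\sqrt\eps,\ \eps\,\Psi(L_u)\}\bigr),
$$
with the following functions $\Psi$. The word \emph{inactive} means that the computed controls keep a fixed distance from the boundary of the control set.
\begin{center}
\begin{tabular}{lll}
further assumptions & $\Psi(L_u)$ & growth attained\\ \hline
none & $e^{CL_u}$ & yes, up to the value of $C$\\
inactive, domain $\R^d$ & $(1+L_u)^3$ & open for $d\ge2$\\
inactive, $d=1$ & $(1+L_u)^2$ & yes\\
inactive, fully actuated & $\log(2+L_u)$ & yes
\end{tabular}
\end{center}
In particular, for $C^{1,1}$ data a bounded $L_u$ gives first order of convergence. We assume no convexity and no regularity of the exact value function or of the exact optimal controls.

Let us compare with earlier work. For Lipschitz data the classical maximum norm estimates have order $1/2$ when $h$ and $k$ are comparable, see \cite{CL}, \cite{FF}. It is also classical that numerical diffusion limits monotone schemes to this order, already for linear transport, see \cite{TT}. Under semiconcavity assumptions, first order is known for the time discretization \cite{CDI} and, for smooth convex Hamiltonians on Cartesian grids, in the $L^1$ norm \cite{LT}, \cite{BC}. Error expansions in regions where the exact solution is known to be smooth are given in \cite{Fleming} for small noise and in \cite{SD} for an upwind scheme. The a posteriori bounds in \cite{Grune} use residuals of the value function and not the controls. Our logarithmic bound is related to the rate $\eps|\log\eps|$ proved in \cite{CD}, \cite{CG} for vanishing viscosity with uniformly convex Hamiltonians. Finally, the first order bounds stated in \cite{FNinf} and \cite{AM} rely on the same kind of deterministic characterization of the scheme as \cite{FN}. We discuss it in Remark \ref{rem:gap} and do not use it.

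Our analysis starts from the interpretation of the scheme as a controlled Markov chain \cite{KD}. We apply the random control produced by the chain to the deterministic system, and we bound the error by the standard deviation of the resulting adjoint state at the initial time. Pathwise adjoint states are familiar in stochastic control, see for example \cite{DB}. Each line of the table then follows from a different estimate of the fluctuations of this one random vector.

Section 2 contains the assumptions and some facts on the time discretization. In Section 3 we describe the scheme and prove the bound in terms of the adjoint state. The error bounds are obtained in Section 4 and the examples are built in Section 5. The Lipschitz bounds for the computed controls of the examples are proved in the appendix.

\section{Model problem and preliminary results}

Let $U\subset\R^m$ be compact. We consider the system $\dot y(s)=f(y(s),u(s),s)$, $y(t)=x\in\R^d$, and the value function
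$$
v(x,t)=\inf_{u}\left\{\int_t^TL(y(s),u(s),s)\,ds+g(y(T))\right\},\qquad 0\le t\le T,
$$
where the infimum is over measurable controls with values in $U$. The functions $f$ and $L$ are defined for $u$ in an open ball containing $U$. For some $K\ge1$ we assume:
\begin{itemize}
\item[(H1)] $|f|\le K$, and $f$, $L$, $g$ are Lipschitz with constant $K$ in each argument.
\item[(H2)] $D_xf$, $D_uf$, $D_xL$, $D_uL$ and $Dg$ exist and are Lipschitz with constant $K$ in $x$ and in $u$.
\end{itemize}
Both hypotheses are in force in Sections 2 to 4. Positive constants $C$, $c$ depend only on $d$, $T$, $K$ and the parameters $\kappa$, $\rho$, $\gamma$ introduced below. Discounted problems are covered by Remark \ref{rem:discount}.

Let $h=T/N\le1/(2K)$ and $t_n=nh$. For $\bu=(u_n,\dots,u_{N-1})$ we write $\|\bu\|^2=h\sum_j|u_j|^2$, with inner product $\langle\cdot,\cdot\rangle$, and we set
$$
J^n(x,\bu)=h\sum_{j=n}^{N-1}L(y_j,u_j,t_j)+g(y_N),\qquad y_{j+1}=y_j+hf(y_j,u_j,t_j),\quad y_n=x.
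$$
The time-discrete value function $v_h^n(x)$ is the minimum of $J^n(x,\bu)$ over sequences in $U$. It satisfies $v_h^N=g$ and
\begin{equation}\label{dpp}
v_h^n(x)=\min_{u\in U}\left\{hL(x,u,t_n)+v_h^{n+1}(x+hf(x,u,t_n))\right\}.
\end{equation}
In the next formulas a subscript $j$ on $f$ or $L$ means evaluation at $(y_j,u_j,t_j)$. With $A_j=I+hD_xf_j$ we define
\begin{align*}
p_N&=Dg(y_N), & p_j&=A_j^Tp_{j+1}+hD_xL_j, & r_j&=D_uL_j+(D_uf_j)^Tp_{j+1},\\
\Phi_n&=I, & \Phi_{j+1}&=A_j\Phi_j, & b_j&=h\sum_{l=n}^{j-1}\Phi_l^TD_xL_l.
\end{align*}
Observe that $y_j$, $\Phi_j$ and $b_j$ depend only on $x$ and $u_n,\dots,u_{j-1}$. By induction on $j$,
\begin{equation}\label{pull}
p_n=\Phi_j^Tp_j+b_j,\qquad n\le j\le N.
\end{equation}

\begin{Lemma}\label{lem:J}
The quantities $p_j$, $r_j$, $b_j$, $\Phi_j$ and $\Phi_j^{-1}$ are bounded by $C$. If $(x,\bu)$ is replaced by $(x',\bu')$ and $\delta=|x-x'|+\|\bu-\bu'\|$, then $y_j$, $p_j$, $b_j$, $\Phi_j$ and $\Phi_j^{-1}$ change by at most $C\delta$. Moreover,
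\begin{equation}\label{taylor}
\left|J^n(x',\bu')-J^n(x,\bu)-p_n\cdot(x'-x)-\langle\br,\bu'-\bu\rangle\right|\le C\delta^2.
\end{equation}
\end{Lemma}

\begin{proof}
The first statement follows from $\|A_j^{\pm1}\|\le1+2Kh$. The discrete Gronwall lemma gives $|y_j-y_j'|\le C\delta$. By (H2), the derivatives of $f$ and $L$ at step $j$ then change by at most $C(\delta+|u_j-u_j'|)$. A second application of Gronwall's lemma gives the second statement, and consequently $\|\br-\br'\|\le C\delta$. By the chain rule, $D_xJ^n=p_n$ and $D_{u_j}J^n=hr_j$. Integrating along the segment from $(x,\bu)$ to $(x',\bu')$ we get \eqref{taylor}.
\end{proof}

Applying \eqref{taylor} with an optimal control, we see that for every $x$ and $n$ there is a vector $p$, $|p|\le C$, with
\begin{equation}\label{semiconcave}
v_h^n(x')\le v_h^n(x)+p\cdot(x'-x)+C|x'-x|^2,\qquad x'\in\R^d.
\end{equation}
The next lemma is of a known type, see \cite{CDI}. We include a proof to make clear that no convexity is needed.

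\begin{Lemma}\label{lem:time}
For all $x$ and $n$ we have $|v(x,t_n)-v_h^n(x)|\le Ch$.
\end{Lemma}

\begin{proof}
The bound $v\le v_h^n+Ch$ is the error estimate of Euler's method for piecewise constant controls. For the other one, let $y(\cdot)$ be the trajectory of a measurable control $u(\cdot)$. For $s\in[t_j,t_{j+1}]$ let $z(s)=y(t_j)+hf(y(t_j),u(s),t_j)-y(t_{j+1})$. Then $|z(s)|\le2Kh$, and the mean of $z$ over $[t_j,t_{j+1}]$ is $O(h^2)$. By \eqref{dpp}, and \eqref{semiconcave} at $y(t_{j+1})$,
$$
v_h^j(y(t_j))\le hL(y(t_j),u(s),t_j)+v_h^{j+1}(y(t_{j+1}))+p\cdot z(s)+Ch^2,
$$
with $p$ independent of $s$. We average over $s$, sum over $j$ and take the infimum over $u(\cdot)$.
\end{proof}

\section{Fully discrete approximation}

Let $\Omega$ be either $\R^d$ or a bounded polyhedron such that $y+\theta f(y,u,t)\in\overline\Omega$ for $y\in\overline\Omega$, $u\in U$, $t\in[0,T]$ and $0\le\theta\le h$. We take a locally finite conforming triangulation of $\overline\Omega$ in which every simplex $S$ has $\diam S\le k\le1$ and contains a ball of diameter $\diam S/\kappa$. The nodes are $x_i$ and the nodal basis functions are $\mu_i$. The approximations $v_{h,k}^n=\sum_iv_{h,k}^n(x_i)\mu_i$ are given by $v_{h,k}^N(x_i)=g(x_i)$ and
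\begin{equation}\label{scheme}
v_{h,k}^n(x_i)=\min_{u\in U}\left\{hL(x_i,u,t_n)+v_{h,k}^{n+1}(x_i+hf(x_i,u,t_n))\right\}.
\end{equation}
The computed controls $u_n^i$ are any choice of minimizers in \eqref{scheme}. We set $\eps=\min\{k,k^2/h\}$ and
$$
L_u=\sup_{n,\ i\ne l}\frac{|u_n^i-u_n^l|}{|x_i-x_l|},\qquad
\Lambda=1+\sup_{n,\,i,\,l}\frac{|u_n^i-u_n^l|}{|x_i-x_l|+\sqrt\eps}.
$$
Note that $k^2\le\eps$ and $k\le h+\eps$. The upper bounds will be proved in terms of $\Lambda$. This is stronger, since $\Lambda\le1+L_u$, and it allows oscillations of size $\sqrt\eps$ between neighboring nodes.

\begin{Lemma}\label{lem:var}
Let $\omega(y)=\sum_l\mu_l(y)|x_l-y|^2$. Then $\omega\le k^2$ and $\omega(x_i+hf(x_i,u,t_n))\le Ch\eps$ for all $u\in U$. Moreover,
\begin{equation}\label{upper}
v_{h,k}^n\le v_h^n+C\eps\quad\text{in }\overline\Omega.
\end{equation}
\end{Lemma}

\begin{proof}
The first bound is clear. The function $\omega$ is continuous and vanishes at the nodes. In a simplex $S$ we have $\nabla\omega(y)=\sum_l|x_l-y|^2\nabla\mu_l$ and $|\nabla\mu_l|\le\kappa/\diam S$, so $|\nabla\omega|\le Ck$. Hence $\omega(x_i+hf)\le\min\{k^2,Ckh\}\le Ch\eps$.

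Let $e_n=\sup_i(v_{h,k}^n-v_h^n)(x_i)$. Since $\sum_l\mu_l(y)x_l=y$, inequality \eqref{semiconcave} gives $v_{h,k}^n(y)\le e_n+v_h^n(y)+C\omega(y)$. Comparing \eqref{dpp} and \eqref{scheme} we get $e_n\le e_{n+1}+Ch\eps$. As $e_N=0$, \eqref{upper} follows.
\end{proof}

Given $x\in\overline\Omega$ and $n<N$, the \emph{chain started at $(x,n)$} is the following sequence of random nodes. We take $X_n=x_i$ with probability $\mu_i(x)$. If $X_j=x_i$, we put $\alpha_j=u_j^i$ and take $X_{j+1}=x_l$ with probability $\mu_l(x_i+hf(x_i,\alpha_j,t_j))$. Then \eqref{scheme} gives
\begin{equation}\label{chain}
v_{h,k}^n(x)=\E\Bigl[h\sum_{j=n}^{N-1}L(X_j,\alpha_j,t_j)+g(X_N)\Bigr].
\end{equation}
We denote by $\E_j$ the conditional expectation given $X_n,\dots,X_j$, with $\E_{n-1}=\E$. Writing
$$
X_n=x+\xi_n,\qquad X_{j+1}=X_j+hf(X_j,\alpha_j,t_j)+\xi_{j+1},
$$
we have $\E_{j-1}\xi_j=0$. By Lemma \ref{lem:var}, $\E|\xi_n|^2\le k^2$ and $\E|\xi_j|^2\le Ch\eps$ for $j>n$. Doob's inequality then yields
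\begin{equation}\label{doob}
\E M^2\le C\eps,\qquad M:=\max_j|\xi_n+\dots+\xi_j|.
\end{equation}

We now apply the random control $\ba=(\alpha_n,\dots,\alpha_{N-1})$ to the deterministic system. From here to the end of Section 4, $y_j$, $p_j$, $r_j$, $\Phi_j$, $b_j$ are the quantities of Section 2 for the pair $(x,\ba)$. We define
$$
P=p_n,\qquad W=J^n(x,\ba)-v_h^n(x)\ge0,\qquad s_j=\left(\E|\E_jP-\E_{j-1}P|^2\right)^{1/2},
$$
so that $\sum_{j=n}^Ns_j^2=\Var P:=\E|P-\E P|^2$. The quantity to be estimated is
$$
\cE=\cE^n(x)=\E J^n(x,\ba)-\min\{v_h^n(x),v_{h,k}^n(x)\}.
$$
Clearly $\cE\ge v_h^n(x)-v_{h,k}^n(x)$. With Lemma \ref{lem:time} and \eqref{upper} we get
\begin{equation}\label{reduce}
|v(x,t_n)-v_{h,k}^n(x)|\le C(h+\eps)+\cE,\qquad \E W\le\cE.
\end{equation}

\begin{Theorem}\label{th:key}
Assume {\rm(H1)} and {\rm(H2)}. For every $x\in\overline\Omega$ and $n<N$,
\begin{equation}\label{key1}
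\cE\le C\eps+Cks_n+C\sqrt{h\eps}\sum_{j=n+1}^Ns_j.
\end{equation}
In particular,
\begin{equation}\label{key2}
\cE\le C\eps+C\sqrt{\eps\Var P}.
\end{equation}
\end{Theorem}

\begin{proof}
Let $e_j=X_j-y_j$. Both sequences use the same controls, so Gronwall's lemma gives $|e_j|\le CM$. By (H2), $e_{j+1}=A_je_j+\xi_{j+1}+O(hM^2)$, and therefore
$$
p_{j+1}\cdot e_{j+1}-p_j\cdot e_j=p_{j+1}\cdot\xi_{j+1}-hD_xL_j\cdot e_j+O(hM^2).
$$
We sum over $j$, use $e_n=\xi_n$ and expand $L$ and $g$ around $y_j$ to obtain
$$
h\sum_{j=n}^{N-1}L(X_j,\alpha_j,t_j)+g(X_N)-J^n(x,\ba)=\sum_{j=n}^Np_j\cdot\xi_j+O(M^2).
$$
By \eqref{pull}, $p_j\cdot\xi_j=(P-b_j)\cdot\Phi_j^{-1}\xi_j$. Now $\Phi_j$ and $b_j$ are determined by $X_n,\dots,X_{j-1}$, and $\E_{j-1}\xi_j=0$. Hence
$$
|\E[p_j\cdot\xi_j]|=\left|\E\left[(\E_jP-\E_{j-1}P)\cdot\Phi_j^{-1}\xi_j\right]\right|\le Cs_j\left(\E|\xi_j|^2\right)^{1/2}.
$$
In view of \eqref{chain} and \eqref{doob}, $\E J^n(x,\ba)-v_{h,k}^n(x)$ is bounded by the right-hand side of \eqref{key1}. By \eqref{upper}, so is $\cE$. The Cauchy--Schwarz inequality gives \eqref{key2}.
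\end{proof}

\section{Error analysis of the method}

To estimate $\Var P$ we compare the chain with a deterministic trajectory. A \emph{closed-loop trajectory} is a sequence $\bar y_{j+1}=\bar y_j+hf(\bar y_j,\bar u_j,t_j)$ in $\overline\Omega$, where $\bar u_j=u_j^i$ for a node $x_i$ nearest to $\bar y_j$. The quantities of Section 2 associated with it carry a bar, and $\bar P=\bar p_n$.

\begin{Lemma}\label{lem:loop}
Consider the chain started at $(x,n)$ and a closed-loop trajectory $(\bar y_j)_{j\ge n}$. Let $d_j=|X_j-\bar y_j|+2\sqrt\eps$ and $R=|x-\bar y_n|+M+2\sqrt\eps$. Then
\begin{equation}\label{loop1}
|\alpha_j-\bar u_j|\le\Lambda d_j,\qquad d_j\le R+h\sum_{l=n}^{j-1}|f(X_l,\alpha_l,t_l)-f(\bar y_l,\bar u_l,t_l)|,
\end{equation}
and
\begin{equation}\label{loop2}
|\alpha_j-\bar u_j|\le\Lambda Re^{2K\Lambda(t_j-t_n)}.
\end{equation}
\end{Lemma}

\begin{proof}
The node nearest to $\bar y_j$ is at distance at most $k\le\sqrt\eps$, which gives the first inequality. The second follows by subtracting the two recursions. Each term of the sum is at most $2K\Lambda d_l$, so Gronwall's lemma gives \eqref{loop2}.
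\end{proof}

In the next two theorems the case $n=N$ is trivial, since $|v_{h,k}^N-g|\le Ck^2$.

\begin{Theorem}\label{th:exp}
Assume {\rm(H1)} and {\rm(H2)}. For $x\in\overline\Omega$ and $0\le n\le N$,
$$
|v(x,t_n)-v_{h,k}^n(x)|\le C\left(h+\min\{\sqrt\eps,\ \eps e^{C\Lambda}\}\right).
$$
\end{Theorem}

\begin{proof}
Take a closed-loop trajectory with $\bar y_n=x$. By Lemma \ref{lem:J}, \eqref{loop2} and \eqref{doob},
$$
\Var P\le\E|P-\bar P|^2\le C\,\E\|\ba-\bar\bu\|^2\le C\Lambda^2e^{4K\Lambda T}\eps.
$$
We also have $\Var P\le C$. The result follows from \eqref{key2} and \eqref{reduce}.
\end{proof}

So far we have not used that the computed controls nearly satisfy the first order optimality condition. This becomes useful when the control constraint is inactive:
\begin{itemize}
\item[(IC)] There is $\rho>0$ such that, for all $i$ and $n$, the closed ball of radius $\rho$ centered at $u_n^i$ is contained in $U$.
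\end{itemize}
Like the value of $\Lambda$, this condition can be read from the computed solution.

\begin{Lemma}\label{lem:grad}
Assume {\rm(IC)}. Every realization of the chain started at $(x,n)$ satisfies
\begin{equation}\label{grad}
\|\br\|^2\le CW.
\end{equation}
Moreover, for every sequence $\bu$ in $U$,
\begin{equation}\label{near}
J^n(x,\bu)-v_h^n(x)\le C\left(W+\|\bu-\ba\|^2\right).
\end{equation}
\end{Lemma}

\begin{proof}
Since $|r_j|\le C$, the control $\ba-\theta\br$ is admissible for a small constant $\theta>0$. By \eqref{taylor}, $0\le W-\theta\|\br\|^2+C\theta^2\|\br\|^2$, which gives \eqref{grad} if $C\theta\le1/2$. Then \eqref{near} follows from \eqref{taylor} and \eqref{grad}.
\end{proof}

\begin{Theorem}\label{th:poly}
Assume {\rm(H1)}, {\rm(H2)} and {\rm(IC)}. For $x\in\overline\Omega$ and $0\le n\le N$,
$$
|v(x,t_n)-v_{h,k}^n(x)|\le C(h+\eps\Psi),
$$
where $\Psi$ can be taken as follows.
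\begin{itemize}
\item[\rm(a)] $\Psi=\Lambda^3$, if $\Omega=\R^d$.
\item[\rm(b)] $\Psi=\Lambda^2$, if $d=1$ or, more generally, if there is $\gamma>0$ such that $|(D_uf)^T\zeta|\ge\gamma\|D_uf\|\,|\zeta|$ for all $\zeta\in\R^d$ and all $(x,u,t)$.
\item[\rm(c)] $\Psi=\log(1+\Lambda)$, if the system is fully actuated, that is, if there is $\gamma>0$ such that $|(D_uf)^T\zeta|\ge\gamma|\zeta|$ for all $\zeta\in\R^d$ and all $(x,u,t)$.
\end{itemize}
\end{Theorem}

\begin{proof}
We fix $(x,n)$, the chain started there and a closed-loop trajectory with $\bar y_n=x$. By \eqref{reduce} it is enough to bound $\cE$.

\smallskip
\emph{Proof of {\rm(a)}.} Let $\cE^*$ be the supremum of $\cE$ over all starting points and times. It is finite by \eqref{key2}. We first show that $\bar\bu$ is nearly optimal at neighboring points:
\begin{equation}\label{shift}
J^n(x+z,\bar\bu)-v_h^n(x+z)\le C\left(\Lambda\cE^*+\Lambda^2\eps+\Lambda^2|z|^2\right),\qquad z\in\R^d.
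\end{equation}
Let $y_j'$ be the trajectory from $x+z$ with control $\bar\bu$, so that $|y_j'-\bar y_j|\le C|z|$. We split $n,\dots,N-1$ into consecutive blocks of $\lceil1/(\Lambda h)\rceil$ indices, the last one possibly shorter. There are at most $T\Lambda+1$ blocks. The left-hand side of \eqref{shift} is the sum, over the blocks $a\le j<a'$, of
$$
\Delta_a=h\sum_{j=a}^{a'-1}L(y_j',\bar u_j,t_j)+v_h^{a'}(y_{a'}')-v_h^a(y_a').
$$
For a given block, we start a new chain at $(y_a',a)$, with control $\ba'$ and excess cost $W'$. Let $\bu$ be equal to $\bar\bu$ on the block and to $\ba'$ afterwards. By \eqref{near},
$$
\Delta_a\le J^a(y_a',\bu)-v_h^a(y_a')\le CW'+Ch\sum_{j=a}^{a'-1}|\bar u_j-\alpha_j'|^2.
$$
On the block $t_j-t_a\le1/\Lambda$, so the exponential in \eqref{loop2} is at most $e^{2K}$. Taking expectations,
$$
\Delta_a\le C\cE^*+C(t_{a'}-t_a)\Lambda^2(|z|^2+\eps).
$$
Summing over the blocks we get \eqref{shift}.

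We return to the chain started at $(x,n)$. By \eqref{taylor}, for every realization and every $z$,
\begin{align*}
J^n(x+z,\bar\bu)&\ge v_h^n(x)+\bar P\cdot z-C|z|^2,\\
v_h^n(x+z)\le J^n(x+z,\ba)&\le v_h^n(x)+W+P\cdot z+C|z|^2.
\end{align*}
Inserting these inequalities in \eqref{shift} gives
$$
(\bar P-P)\cdot z\le W+C_0\left(\Lambda\cE^*+\Lambda^2\eps+\Lambda^2|z|^2\right).
$$
We choose $z=(\bar P-P)/(2C_0\Lambda^2)$ and take expectations to obtain
$$
\Var P\le\E|P-\bar P|^2\le C(\Lambda^3\cE^*+\Lambda^4\eps).
$$
By \eqref{key2}, $\cE^*\le C\Lambda^2\eps+C(\Lambda^3\eps\,\cE^*)^{1/2}$, and hence $\cE^*\le C\Lambda^3\eps$.

\smallskip
\emph{Proof of {\rm(b)}.} Here one block of suitable length is enough. We will show that
\begin{equation}\label{varb}
\Var P\le C(\Lambda^2\cE+\Lambda^4\eps).
\end{equation}
Let $\sigma_j=\|D_uf(\bar y_j,\bar u_j,t_j)\|$. Let $\nu$ be the first index in $\{n+1,\dots,N\}$ such that
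\begin{equation}\label{stop}
h\sum_{j=n}^{\nu-1}\sigma_j\ge\frac1\Lambda,
\end{equation}
and let $\nu=N$ if there is none. With $R=M+2\sqrt\eps$, consider the event $\mathcal G=\{Re^{2KT+1}\le\Lambda^{-2}\}$. By \eqref{doob}, its complement has probability at most $C\Lambda^4\eps$. By (H2) and \eqref{loop1},
$$
|f(X_l,\alpha_l,t_l)-f(\bar y_l,\bar u_l,t_l)|\le(K+\Lambda\sigma_l+K\Lambda^2d_l)\,d_l.
$$
If $j<\nu$ and $d_l\le\Lambda^{-2}$ for all $l<j$, Gronwall's lemma gives
$$
d_j\le R\exp\Bigl(2KT+\Lambda h\sum_{l=n}^{j-1}\sigma_l\Bigr)\le Re^{2KT+1}.
$$
On $\mathcal G$ this is again at most $\Lambda^{-2}$. By induction,
\begin{equation}\label{close}
|\alpha_j-\bar u_j|\le C\Lambda R\quad\text{on }\mathcal G,\qquad n\le j<\nu.
\end{equation}
If no index satisfies \eqref{stop}, then $|P-\bar P|\le C\Lambda R$ on $\mathcal G$. Since $P$ and $\bar P$ are bounded, \eqref{varb} follows.

Assume now that \eqref{stop} holds. By \eqref{pull},
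\begin{equation}\label{affine}
r_j=a_j+B_jP,\qquad B_j=(D_uf_j)^T\Phi_{j+1}^{-T},\quad a_j=D_uL_j-B_jb_{j+1}.
\end{equation}
The coefficients $a_j$ and $B_j$ depend only on $\alpha_n,\dots,\alpha_j$. By \eqref{close} and Lemma \ref{lem:J}, on $\mathcal G$ and for $j<\nu$ they differ from the deterministic $\bar a_j$ and $\bar B_j$ by at most $C\Lambda R$. Let
$$
Q(\zeta)=h\sum_{j=n}^{\nu-1}|\bar a_j+\bar B_j\zeta|^2.
$$
Using \eqref{grad} we get $Q(P)\le C(W+\Lambda^2R^2)$ on $\mathcal G$. On the other hand, the hypothesis gives $|\bar B_j\zeta|\ge c\sigma_j|\zeta|$, and \eqref{stop} gives $h\sum_{j=n}^{\nu-1}\sigma_j^2\ge1/(T\Lambda^2)$. Hence $Q$ has a unique minimizer $P_0$, which is deterministic, and $Q(\zeta)\ge c\Lambda^{-2}|\zeta-P_0|^2$. Therefore
$$
|P-P_0|^2\le C\Lambda^2(W+\Lambda^2R^2)\quad\text{on }\mathcal G.
$$
This remains true if $P_0$ is replaced by its projection onto a ball $\{|\zeta|\le C\}$ containing all values of $P$. Then $|P-P_0|\le C$ off $\mathcal G$, and taking expectations we obtain \eqref{varb}. Combining \eqref{varb} and \eqref{key2} we conclude
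\begin{equation}\label{endb}
\cE\le C\Lambda^2\eps,\qquad \Var P\le C\Lambda^4\eps.
\end{equation}

\smallskip
\emph{Proof of {\rm(c)}.} Since $\|D_uf\|\le K$, the hypothesis of (b) holds, and so does \eqref{endb}. In \eqref{affine}, $a_j$ and $B_j$ are determined by $X_n,\dots,X_j$, and now $|B_j\zeta|\ge c|\zeta|$. Hence
$$
\E|r_j|^2\ge\E|r_j-\E_jr_j|^2\ge c\,\E|P-\E_jP|^2=c\sum_{l>j}s_l^2.
$$
Summing over $j$ and using \eqref{grad} we get $\sum_{l>n}(t_l-t_n)s_l^2\le C\cE$. Together with \eqref{endb}, this gives
$$
\sum_{l>n}(t_l-t_n+\Lambda^{-4})s_l^2\le C(\cE+\eps).
$$
We also have
$$
\sum_{l>n}\frac h{t_l-t_n+\Lambda^{-4}}\le\log(1+T\Lambda^4)\le C\log(1+\Lambda).
$$
We apply the Cauchy--Schwarz inequality with these weights in \eqref{key1}, and use $s_n\le C$, to reach
$$
\cE\le C(\eps+k)+C\bigl(\eps(\cE+\eps)\log(1+\Lambda)\bigr)^{1/2}.
$$
Thus $\cE\le C(k+\eps\log(1+\Lambda))$. Since $k\le h+\eps$, the proof is complete.
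\end{proof}

\begin{Remark}\label{rem:discount}
For a discount rate $\lambda>0$, the last term in \eqref{scheme} is multiplied by $1-\lambda h=e^{-\lambda_hh}$, where $\lambda_h=\lambda+O(h)$ if $\lambda h\le1/2$. The functions $e^{-\lambda_ht_n}v_{h,k}^n$ solve \eqref{scheme} for the costs $e^{-\lambda_ht}L$ and $e^{-\lambda_hT}g$, with the same minimizers. If $L$ and $g$ are bounded, changing $\lambda$ into $\lambda_h$ changes the value function by $O(h)$. Theorems \ref{th:exp} and \ref{th:poly} therefore hold in this case too, with constants that also depend on $\lambda$ and on the bounds for $L$ and $g$.
\end{Remark}

\section{Optimality of the bounds}

In this section $d=1$, $\Omega=\R$, $T=4$, $x_i=ik$ and $h=k/10$, so that $\eps=k$. We write
$$
\Err=\sup_i\left(v(x_i,0)-v_{h,k}^0(x_i)\right).
$$
All the examples satisfy (H1) and have the following form. The functions $f$ and $L$ do not depend on $x$. For $u\in U$ we have $0\le f\le5$, and $f\ge1$ when $t\le1$. For some $\beta\in[0,5]$,
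$$
g(x)=\min_{0\le q\le1}\left\{\tfrac12\beta q^2-qx\right\}.
$$
This function is concave, its slopes lie in $[-1,0]$, and $g'$ has Lipschitz constant $1/\beta$ if $\beta>0$. Let
$$
H(q,t)=\max_{u\in U}\{qf(u,t)-L(u,t)\},\qquad G(q,t)=\tfrac12\beta q^2-\int_t^4H(q,s)\,ds.
$$
Exchanging the minimizations in $q$ and in the control gives Hopf's formula
\begin{equation}\label{hopf}
v(x,t)=\min_{0\le q\le1}\{G(q,t)-qx\}.
\end{equation}

\begin{Lemma}\label{lem:lower}
Assume that $G_{qq}(q,t)=w(t)$ for $q,t\in[0,1]$, with $w\ge0$ nondecreasing. Let $\delta\ge k$ satisfy $k\int_0^1(w+\delta)^{-2}dt\le1$. Then
$$
\Err\ge ck\int_0^1\frac{dt}{w(t)+\delta}-Ck.
$$
\end{Lemma}

\begin{proof}
We construct a strategy that profits from the interpolation noise. Let $\bar x=G_q(1/2,0)$, let $X_0$ be a node with $|X_0-\bar x|\le k$, and let $Q_0=1/2$. Given $X_j$ and $Q_j$, let $u_j$ attain the maximum in $H(Q_j,t_j)$ and let $f_j=f(u_j,t_j)$. We put $X_{j+1}=X_j+k$ with probability $hf_j/k$, and $X_{j+1}=X_j$ otherwise. Then $\xi_{j+1}=X_{j+1}-X_j-hf_j$ satisfies $|\xi_{j+1}|\le k$. It has conditional mean zero and conditional variance $m_j=hf_j(k-hf_j)$, and $hk/2\le m_j\le5hk$ if $t_j\le1$. We set $Q_{j+1}=Q_j+\theta_j\xi_{j+1}$, where
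$$
\theta_j=\frac1{20\,(w(t_{j+1})+\delta)}\quad\text{if }t_{j+1}\le1\text{ and }|Q_j-\tfrac12|\le\tfrac14,
$$
and $\theta_j=0$ otherwise. Since $\delta\ge k$, $Q_j$ stays in $[0,1]$. Moreover,
$$
\E(Q_j-\tfrac12)^2\le\frac{5k}{400}\int_0^1\frac{dt}{(w+\delta)^2}\le\frac1{80},
$$
so $|Q_j-1/2|\le1/4$ with probability at least $4/5$. Consequently,
\begin{equation}\label{gain}
\sum_j\E[\theta_jm_j]\ge\frac k{50}\int_h^1\frac{dt}{w+\delta}\ge\frac k{50}\int_0^1\frac{dt}{w+\delta}-h.
\end{equation}

Let $\varphi_j=G(Q_j,t_j)-Q_jX_j$. We have
$$
\E_j\varphi_{j+1}=G(Q_j,t_{j+1})-Q_j(X_j+hf_j)+\tfrac12w(t_{j+1})\theta_j^2m_j-\theta_jm_j,
$$
where the last two terms are absent if $\theta_j=0$. Also
$$
G(Q_j,t_{j+1})=G(Q_j,t_j)+hQ_jf_j-hL(u_j,t_j)+O(h^2).
$$
Hence $hL(u_j,t_j)+\E_j\varphi_{j+1}\le\varphi_j-\frac12\theta_jm_j+Ch^2$. By \eqref{scheme} and $g(X_N)\le\varphi_N$,
$$
v_{h,k}^0(X_0)\le\E\Bigl[h\sum_jL(u_j,t_j)+g(X_N)\Bigr]\le\varphi_0-\frac12\sum_j\E[\theta_jm_j]+Ch.
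$$
Since $G(\cdot,0)$ is convex, the minimum in \eqref{hopf} at $(\bar x,0)$ is attained at $q=1/2$. Thus $\varphi_0\le v(\bar x,0)+k\le v(X_0,0)+2k$, and \eqref{gain} concludes the proof.
\end{proof}

\begin{Theorem}\label{th:lower}
There are absolute constants $K$, $c$, $C$, $k_0$ with the following property. For every $\ell\ge4$ there are problems, independent of $k$ and satisfying {\rm(H1)}, for which the following statements hold on the above meshes for all $k\le k_0$.
\begin{itemize}
\item[\rm(i)] A problem independent of $\ell$ has $L_u=0$ and $\Err\ge c\sqrt k$.
\item[\rm(ii)] A problem satisfying {\rm(H2)} has $L_u\le2\ell$ and
$$\Err\ge c\min\{\sqrt k,\ ke^\ell\}-Ck.$$
\item[\rm(iii)] A problem independent of $\ell$ and satisfying {\rm(H2)} has $L_u\le C\log^2(1/k)$ and $\Err\ge c\sqrt k$.
\item[\rm(iv)] A problem satisfying {\rm(H2)}, and {\rm(IC)} with $\rho=1$, has $L_u\le\ell$ and
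$$\Err\ge c\min\{\sqrt k,\ k\ell^2\}-Ck.$$
\item[\rm(v)] A fully actuated problem with $\gamma=1$, satisfying {\rm(H2)}, and {\rm(IC)} with $\rho=1$, has $L_u\le\ell$ and
$$\Err\ge ck\log\min\{\ell,1/k\}-Ck.$$
\end{itemize}
In all cases $U$ and the sets $\{(f(u,t),L(u,t)):u\in U\}$ are convex.
\end{Theorem}

\begin{proof}
Here we define the problems and bound the error. The bounds on $L_u$ and condition (IC) are proved in Lemma \ref{lem:app} in the appendix. Note that $\delta=\sqrt k$ is always allowed in Lemma \ref{lem:lower}.

\smallskip
\emph{Case {\rm(i)}.} We take $U=\{0\}$, $f=1$, $L=0$ and $\beta=0$. Then $w=0$, and we apply Lemma \ref{lem:lower} with $\delta=\sqrt k$.

\smallskip
\emph{Cases {\rm(ii)} and {\rm(iii)}.} Let $\psi$ be the convex $C^1$ function with $\psi(0)=0$ whose derivative is constant on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is given on $(0,1)$ by
$$
\psi'(s)=e^{\ell(s-1)}\ \text{ in case (ii)},\qquad \psi'(s)=e^{1-1/s}\ \text{ in case (iii)}.
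$$
The curve $\Gamma(s)=(\psi'(s),\,s\psi'(s)-\psi(s))$ is constant for $s\le0$ and for $s\ge1$. Let $U\subset[0,1]^2$ be its convex hull. Let $\chi:[0,4]\to[0,1]$ be a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,4]$. For $u=(u_1,u_2)$ we take
$$
f=\chi(t)+u_1,\qquad L=u_2-(t-3)u_1,\qquad\beta=1.
$$
These data are affine in $u$, and only the set $U$ depends on $\psi$. By convexity,
$$
s\Gamma_1(s')-\Gamma_2(s')=\psi(s')+\psi'(s')(s-s')\le\psi(s),
$$
with equality only if $\Gamma(s')=\Gamma(s)$. Therefore $H(q,t)=\chi(t)q+\psi(q+t-3)$, with unique maximizer $\Gamma(q+t-3)$. For $q,t\in[0,1]$,
$$
G_{qq}(q,t)=1-\psi'(q+1)+\psi'(q+t-3)=\psi'(0).
$$
This equals $e^{-\ell}$ in case (ii) and $0$ in case (iii). We apply Lemma \ref{lem:lower} with $\delta=\sqrt k$.

\smallskip
\emph{Cases {\rm(iv)} and {\rm(v)}.} Let $U=\{u\in\R^2:|u|\le2\}$. For a nondecreasing $1$-Lipschitz function $\sigma:[0,4]\to(0,1]$ and $w_0>0$ we take
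$$
f=3+\sigma(t)u_1,\qquad L=\tfrac12|u|^2,\qquad w(t)=w_0+\int_0^t\sigma^2ds,\qquad\beta=w(4).
$$
The component $u_2$ only serves to make the set of pairs $(f,L)$ convex. For $q\in[0,1]$ we have $H(q,t)=3q+\sigma^2q^2/2$, with unique maximizer $(\sigma q,0)$, and $G_{qq}=w(t)$. Our choices will satisfy
\begin{equation}\label{sigma}
\sigma\le\ell w,\qquad 2\le\beta\le5.
\end{equation}

In case (v) we take $\sigma=1$ and $w_0=1/\ell$. Then \eqref{sigma} holds. Since $w(t)=t+1/\ell$, Lemma \ref{lem:lower} applies with $\delta=k$ and gives the stated bound.

In case (iv) we take $w_0=\ell^{-2}$ and $\sigma=\min\{1,\tilde\sigma\}$, where
$$
\tilde\sigma'=\min\{1,\ell\tilde\sigma^2\},\qquad\tilde\sigma(0)=1/\ell.
$$
Thus $\tilde\sigma(t)=1/(\ell(1-t))$ for $t\le1-\ell^{-1/2}$, and $\tilde\sigma$ has slope $1$ afterwards. In particular $\sigma=1$ on $[2,4]$. Since $\sigma(0)=\ell w(0)$ and $\sigma'\le\ell\sigma^2=\ell w'$, \eqref{sigma} holds. On $[0,1/2]$ we have $w(t)=\ell^{-2}/(1-t)\le2\ell^{-2}$. We apply Lemma \ref{lem:lower} with $\delta=\sqrt k$.
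\end{proof}

\begin{Remark}\label{rem:gap}
The examples can be placed in the setting of \cite{FN}, with $\Omega=(-40,40)$. Let $\eta:\R\to[0,1]$ be smooth, equal to $1$ for $x\le30$ and to $0$ for $x\ge39$. Replace $f$ by $\eta f$ and $L$ by $\eta\,(L+H(1,t))$, and make $g$ bounded by changing it for $x>41$. The discrete slopes equal $-1$ for $x_i\ge5$, by \eqref{slopes} below. Hence the same controls remain minimizers, and $v_{h,k}^0$ changes by the constant $h\sum_jH(1,t_j)$. Trajectories from the node $X_0$ of Lemma \ref{lem:lower} stay in $[-21,24]$, so $v(X_0,0)$ changes by $\int_0^4H(1,t)\,dt$. The lower bounds change only by $O(h)$.

Cases (i) and (iii) then contradict \cite[Theorem 3]{FN}. Case (i) is the classical effect of numerical diffusion, and it locates the difficulty. In \cite[Section 3]{FN}, $v_{h,k}^n$ is identified with the minimum $w_{h,k}^n$ of a functional along deterministic trajectories, on the grounds that $w_{h,k}^n$ is piecewise affine on the mesh. In case (i), however, $w_{h,k}^n(x)=-\max\{0,x+T-t_n\}$ away from the cutoff. This function has a corner between two nodes unless $T-t_n$ is a multiple of $k$.
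\end{Remark}

\begin{Remark}
In \cite{FN} the constant $L_u$ involves only the time level at which the error is measured. In cases (ii) and (iii) all the controls $u_0^i$ coincide, so the later levels cannot be omitted from Theorem \ref{th:exp}. For general systems satisfying (IC) on $\R^d$, $d\ge2$, we do not know whether the exponent $3$ in Theorem \ref{th:poly}(a) can be lowered to $2$. The extra factor $\Lambda$ in our proof is the number of blocks used to obtain \eqref{shift}.
\end{Remark}

\appendix

\section{Lipschitz bounds for the computed controls}

\begin{Lemma}\label{lem:app}
For the problems {\rm(ii)--(v)} defined in the proof of Theorem \ref{th:lower}, the minimizers in \eqref{scheme} are unique and $L_u$ satisfies the bounds stated in that theorem. In cases {\rm(iv)} and {\rm(v)}, {\rm(IC)} holds with $\rho=1$.
\end{Lemma}

\begin{proof}
Let $q_i^n=(v_{h,k}^n(x_i)-v_{h,k}^n(x_{i+1}))/k$. Since $0\le hf\le k$, the scheme reads
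$$
v_{h,k}^n(x_i)=v_{h,k}^{n+1}(x_i)-hH(q_i^{n+1},t_n),
$$
and $u_n^i$ attains the maximum in $H(q_i^{n+1},t_n)$. Consequently,
\begin{equation}\label{slopes}
q_i^n=q_i^{n+1}+\frac hk\left(H(q_{i+1}^{n+1},t_n)-H(q_i^{n+1},t_n)\right).
\end{equation}
The function $H$ is nondecreasing in $q$ with Lipschitz constant at most $5$, and $h/k=1/10$. Hence the recursion \eqref{slopes} preserves order. It also preserves constants and commutes with shifts in $i$. It follows that $q_i^n$ lies in $[0,1]$ and is nondecreasing in $i$, since this holds for $n=N$. This proves the uniqueness of the minimizers and, in cases (iv) and (v), that $|u_n^i|\le1$, which is (IC). We also have $q_{i+1}^N-q_i^N\le k/\beta$. To bound $L_u$ it is enough to consider adjacent nodes.

\smallskip
\emph{Cases {\rm(ii)} and {\rm(iii)}.} Here $u_n^i=\Gamma(s_i^n)$, with $s_i^n=q_i^{n+1}+t_n-3$. If $t_n<2$, then $s_i^n\le0$ and the control is the same at all nodes. For $t_n\ge2$ we claim that
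\begin{equation}\label{inv}
\psi(s_{i+1}^n)-\psi(s_i^n)\le k\quad\text{for all }i.
\end{equation}
This holds for $n=N-1$ because $\psi'\le1$ and $\beta=1$. Consider the order-preserving map
$$
(\mathcal Ss)_i=s_i+\frac hk\left(\psi(s_{i+1})-\psi(s_i)\right)-h.
$$
Inequality \eqref{inv} says that $\mathcal Ss^n\le s^n$. For $t_n\ge2$, \eqref{slopes} says that $s^{n-1}=\mathcal Ss^n$. Thus \eqref{inv} at level $n$ gives $s^{n-1}\le s^n$, and then $\mathcal Ss^{n-1}\le\mathcal Ss^n=s^{n-1}$. The claim follows by induction.

Since $\Gamma'(s)=\psi''(s)(1,s)$ and $\psi''=0$ outside $[0,1]$,
$$
|u_n^{i+1}-u_n^i|\le2\int_{s_i^n}^{s_{i+1}^n}\psi''(s)\,ds.
$$
In case (ii), $\psi''\le\ell\psi'$, so \eqref{inv} gives $L_u\le2\ell$. In case (iii), the set where $\psi'\le k$ contributes at most $k$ to the integral. On the rest of $(0,1)$ we have $\psi''=\psi'/s^2\le(1+\log(1/k))^2\psi'$. By \eqref{inv}, $L_u\le2+2(1+\log(1/k))^2$.

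\smallskip
\emph{Cases {\rm(iv)} and {\rm(v)}.} We prove the Oleinik-type bound
\begin{equation}\label{oleinik}
q_{i+1}^n-q_i^n\le k/w(t_n),
\end{equation}
which holds for $n=N$. Assume it at level $n+1$. Let $z_i=q_{i+1}^{n+1}-q_i^{n+1}$, so that $0\le z_i\le Z:=k/w(t_{n+1})$, and let
$$
c_i=3+\tfrac12\sigma(t_n)^2\left(q_i^{n+1}+q_{i+1}^{n+1}\right)\in[3,4].
$$
Then $c_{i+1}-c_i\le\sigma(t_n)^2Z$. Since $\sigma$ is nondecreasing, $w(t_{n+1})-h\sigma(t_n)^2\ge w(t_n)>0$. From \eqref{slopes} we get
\begin{align*}
q_{i+1}^n-q_i^n&=\Bigl(1-\frac hkc_i\Bigr)z_i+\frac hkc_{i+1}z_{i+1}
\le Z\Bigl(1+\frac{h\sigma(t_n)^2}{w(t_{n+1})}\Bigr)\\
&\le\frac k{w(t_{n+1})-h\sigma(t_n)^2}\le\frac k{w(t_n)},
\end{align*}
which proves \eqref{oleinik}. Finally, $u_n^i=(\sigma(t_n)q_i^{n+1},0)$, so \eqref{oleinik} and \eqref{sigma} give $|u_n^{i+1}-u_n^i|\le\sigma(t_n)k/w(t_{n+1})\le\ell k$.
\end{proof}

\end{document}
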